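\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,algorithm,algorithmic,xspace}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\smallskip\noindent{\bf\em Proof of #1.}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\topic}[1]{\vspace{2mm}\noindent{{\bf #1:}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\Rounds}{\mathrm{Rounds}}
\newcommand{\alg}{{\sf ForeSARAH}\xspace}

\begin{document}
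\title{\bf\Large \alg: Sharp Round Complexity of Nonconvex Finite-Sum Optimization under Arbitrary Participation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ZeroSARAH \citep{zerosarah} showed that, with uniform minibatches, a smooth nonconvex average of $N$ functions can be optimized quickly without ever synchronizing all of them. We determine what happens under an arbitrary constraint on who participates in a round. A constraint is any finite family of distributions on subsets of the components, from which the server adaptively picks one per round. Let $V(h)$ be the best variance of an unbiased estimate of a mean from $h$ rounds, and let $\Gamma=\sup_h h\sqrt{V(h)}$. Let $\tau$ be the time needed to see every component once, and let $K=L\Delta/\epsilon^2$.

For \emph{every} single distribution, the minimax number of rounds is $\Theta(\tau+(1+\Gamma)K)$, with universal constants and no logarithms. It is attained by a new method, \alg, which evaluates gradients at forecasts of its own future iterates. For \emph{every} family, the same formula holds up to one factor $\log N$, and this factor cannot be removed. The second result does not reduce to the first. We give a constraint under which a server that coordinates its choices across rounds needs $O(K\log N)$ rounds, while every method with i.i.d.\ rounds needs $\Omega(N^{1/14}K)$. Thus the arbitrary-sampling framework can be polynomially suboptimal, however the sampling is tuned. As applications, we obtain closed formulas for unequal participation probabilities and for joint client and data sampling.
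\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big\},
\end{equation}
where each component $f_i$ is smooth and may be nonconvex. In federated learning a component is a client, or one data sample of a client, and only some components can be reached in a given round. If all of them could be reached, gradient descent would find a point with gradient norm $\epsilon$ in $O(K)$ rounds, where $K=L\Delta/\epsilon^2$, and this is optimal \citep{carmon}. We ask how much a given restriction on participation costs.

The answer is known for uniform sampling. Methods built on the SARAH estimator \citep{sarah}, such as SPIDER \citep{spider} and PAGE \citep{page}, use $O(N+\sqrt N K)$ component gradients. \citet{peng} recently proved a matching lower bound for individually smooth components. \citet{zerosarah} showed that full synchronization is unnecessary: after initialization, their ZeroSARAH needs $O(K)$ rounds of $\sqrt N$ uniformly chosen components. SILVER \citep{silver} and SILAGE \citep{silage} continue this line of work.

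Real participation is seldom uniform. Some clients are rare, samples on one device arrive together, and the server may only be able to choose among certain groups. The \emph{arbitrary sampling} framework models this by drawing the participating set in each round independently from one fixed law. \citet{horvath} and \citet{tyurin} analyze variance-reduced methods in this framework, with the help of full gradient computations. Convergence under irregular availability is studied by \citet{mifa}, \citet{wangji} and \citet{xiang}, among others. To our knowledge, these works do not determine the optimal complexity of a general law, or the best that a server can do under a general constraint.

\begin{table}[t]
\centering\small
\caption{Rounds needed to find an $\epsilon$-approximate solution of \eqref{eq:prob}, where $K=L\Delta/\epsilon^2$.}
\label{tab}\vspace{2mm}
\renewcommand{\arraystretch}{1.5}
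\begin{tabular}{|l|l|l|}\hline
\bf Participation & \bf Round complexity & \bf Reference\\\hline
One component, freely chosen & $\Theta(N+\sqrt N K)$ & PAGE; \citet{peng}\\\hline
Any fixed law & $\Theta(\tau+(1+\Gamma)K)$ & Theorem~\ref{thm:law}\\\hline
Any family of laws & $\Omega(\tau+(1+\Gamma)K)$ & Theorem~\ref{thm:family}\\
 & $O(\tau+(1+\Gamma)K\log 2N)$ & (both are attained)\\\hline
Independent, $p_1\le\dots\le p_N$ & $\Theta\big(\tau+\big(1+\max_k\frac{\sqrt k}{Np_k}\big)K\big)$ & Corollary~\ref{cor:indep}\\\hline
$s$ of $n$ clients, $b$ of $m$ samples each & $\Theta\big(\frac{nm}{sb}+\big(1+\frac{\sqrt n}{s}+\frac{\sqrt{nm}}{sb}\big)K\big)$ & Corollary~\ref{cor:nested}\\\hline
\end{tabular}
\end{table}

\section{Our Contributions}
We show that one number $\Gamma$, defined through mean estimation alone, governs the cost of a participation constraint (see Table~\ref{tab}).

$\bullet$ For every participation law we determine the round complexity up to universal constants (Theorem~\ref{thm:law}). The lower bound covers all randomized algorithms, with any number of gradient evaluations per round. In particular, a law preserves the rate of gradient descent exactly when $\Gamma=O(1)$.

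$\bullet$ The matching method, \alg, reduces variance at all dyadic time scales. Nested reference points are due to \citet{snvrg}, and tree-structured estimators appear in \citet{arora}. The usual analysis of such schemes pays for each scale separately. We use forecasts as reference points, and the errors of all scales together then cost only a constant (Lemma~\ref{lem:forecast}).

$\bullet$ When the server selects participants adaptively under an arbitrary constraint, the same formula holds up to a factor $\log N$. We prove that this factor is sometimes necessary (Theorem~\ref{thm:family}).

$\bullet$ Dependence between rounds can be worth a polynomial factor (Theorem~\ref{thm:sep}). Under one explicit constraint, the slowdown relative to gradient descent is $O(\log N)$ with coordinated rounds and $\Omega(N^{1/14})$ with any i.i.d.\ sampling. The gap persists, up to $\log K$, for independent rounds with time-varying laws.

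$\bullet$ We settle the distributed setting of \citet{zerosarah} for all client and data batch sizes (Corollary~\ref{cor:nested}). The answer contains a term that is missing from their general distributed bound.

\section{Preliminaries}
\topic{Notation} Norms are Euclidean, $[N]=\{1,\dots,N\}$, and the $\be_i$ are orthonormal vectors. For a random vector, $\n{X}_{L^2}=(\E\ns X)^{1/2}$. The symbols $O,\Omega,\Theta$ hide universal constants only. A \emph{configuration} is a list $g=(g_1,\dots,g_N)$ of vectors of norm at most $1$ in some Euclidean space, and $\bar g$ is its mean.

\begin{assumption}\label{asp}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.
\end{assumption}
A random point $\widehat x$ is an \emph{$\epsilon$-approximate solution} if $\E\ns{\nabla f(\widehat x)}\le\epsilon^2$. Throughout, $K:=L\Delta/\epsilon^2\ge5$.

\begin{definition}[Participation model]
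A \emph{constraint} is a finite family $\cP$ of probability laws on subsets of $[N]$, such that each $i$ appears with positive probability under some law. In round $t$ the algorithm chooses $P_t\in\cP$ and observes a fresh draw $S_t\sim P_t$. It then sends a list of points to each $i\in S_t$, simultaneously, and receives $f_i$ and $\nabla f_i$ at these points.
\end{definition}
All choices, including when to stop, may depend on the history and on private randomness. The algorithm knows $\cP,L,\Delta,\epsilon$. The lists may have any length, subject to a finite bound that does not depend on $d$. Consider the algorithms that return an $\epsilon$-approximate solution on every instance satisfying Assumption~\ref{asp}, in every dimension. We write $\Rounds(\cP)$ for the infimum of their worst-case expected numbers of rounds.

The case $\cP=\{P\}$ is arbitrary sampling. A family of point masses is a list of feasible cohorts. General families also express selection among randomly available clients, and dropouts after selection.

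A \emph{strategy} chooses each $P_t$ from the earlier sets and private randomness. Put $U_h=S_1\cup\dots\cup S_h$ and $U_0=\emptyset$. The \emph{cover time} $\tau$ is the infimum, over strategies, of the expected first $h$ with $U_h=[N]$.

\begin{definition}[Participation number]
An \emph{$h$-round estimator} is a strategy together with a possibly randomized rule that outputs weights $w\in\R^N$ supported on $U_h$. It is \emph{unbiased} if $\E w_i=1/N$ for all $i$. Its \emph{variance} is $\sup_g\E\ns{\sum_i w_ig_i-\bar g}$, the supremum being over configurations. Let $V(h)$ be the infimum of the variances of unbiased $h$-round estimators, and define
\[
\Gamma:=\sup_{h\ge1}\,h\sqrt{V(h)}.
\]
\end{definition}
For uniform minibatches of size $b\le N/2$, the variance $V(h)$ is of order $1/(hb)$ until $h\approx N/b$ and then decays exponentially. So $\Gamma$ is of order $\sqrt N/b$. Lemma~\ref{lem:dual} shows that $\Gamma$ is always finite.

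\section{\alg Algorithm and Its Convergence Results}
\subsection{\alg algorithm}
Let $\sigma=\lceil1+\Gamma\rceil$. Since $V(\sigma2^j)<4^{-j}$, we can fix for each level $j\ge0$ an unbiased $\sigma2^j$-round estimator with variance at most $4^{-j}$. Each iteration advances every level by $\sigma$ rounds. During the iterations $t\in[k2^j,(k+1)2^j)$, level $j$ runs a fresh copy of its estimator, with output $w^{j,k}$. We set $w^{j,k}=0$ for $k<0$.

For a horizon $T\ge2$, let $J=\lceil\log_2T\rceil$, let $R$ be the least power of two with $R^2\ge J$, and let $\ell_j=\max\{1,2^j/R\}$. With $x^t=x^0$ for $t<0$, the level-$j$ \emph{forecast} of $x^t$ is
\begin{equation}\label{eq:forecast}
y_j^t:=2x^{\theta-4\cdot2^j}-x^{\theta-8\cdot2^j},\qquad\text{where }\theta=\ell_j\lfloor t/\ell_j\rfloor .
\end{equation}

\begin{algorithm}[t]
\caption{SARAH with forecast reference points (\alg)}\label{alg}
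\begin{algorithmic}[1]
\REQUIRE initial point $x^0$, estimate $\bar v$ of $\nabla f(x^0)$, stepsize $\eta$, horizon $T$
\FOR{$t=0,1,\dots,T-1$}
\FOR{each level $j=0,\dots,J-1$, with $k=\lfloor t/2^j\rfloor$}
\STATE Advance the estimator $w^{j,k}$ by $\sigma$ rounds. Its participants return $\nabla f_i(y_j^{t'})$ and $\nabla f_i(y_{j+1}^{t'})$ for all $t'$ with $\lfloor t'/2^j\rfloor=k+3$
\ENDFOR
\STATE $v^t=\bar v+\sum_{j=0}^{J-1}\sum_{i}w_i^{j,\lfloor t/2^j\rfloor-3}\big(\nabla f_i(y_j^t)-\nabla f_i(y_{j+1}^t)\big)$
\STATE $x^{t+1}=x^t-\eta v^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm~\ref{alg}. Three features deserve comment.

$\bullet$ The requested forecasts involve only iterates with index below $k2^j$. They are therefore known when the estimator $w^{j,k}$ starts.

$\bullet$ If $\cP=\{P\}$, all levels share the same rounds, and an iteration costs $\sigma$ rounds. For a general family the levels may want different laws. Each then gets its own rounds, and an iteration costs $\sigma J$ rounds.

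$\bullet$ Because of the rounding in \eqref{eq:forecast}, each level requests at most $R$ distinct pairs of points. A participant thus evaluates $O(\log^{3/2}T)$ gradients in a round, and keeps no state.

\subsection{Convergence results for \alg}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asp} hold, let $\n{\bar v-\nabla f(x^0)}_{L^2}\le\zeta$, and let $\eta=1/(64L)$. Then Algorithm~\ref{alg} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\ns{\nabla f(x^t)}\le\frac{128L\,\big(f(x^0)-\E f(x^T)\big)}{T}+2\zeta^2 .
\]
\end{theorem}

The output is a uniformly random iterate. Choosing $\bar v$ and $T$ gives the following bounds.

\begin{corollary}\label{cor:upper}
For a single law, \alg finds an $\epsilon$-approximate solution in $O(\tau+(1+\Gamma)K)$ expected rounds. For any constraint, \alg with restarts does so in $O(\tau+(1+\Gamma)K\log2N)$ expected rounds.
\end{corollary}

\begin{corollary}\label{cor:zero}
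For a single law, given $G\ge\max_i\n{\nabla f_i(x^0)}$, \alg finds an $\epsilon$-approximate solution within a fixed budget of $O\big((1+\Gamma)(K+G/\epsilon)\big)$ rounds.
\end{corollary}

\topic{Remark} In Corollary~\ref{cor:upper}, the initial gradient is collected over several rounds. Corollary~\ref{cor:zero} never waits for all components, even at $x^0$. It extends the defining property of ZeroSARAH to every law.

\section{Lower Bounds and the Optimal Round Complexity}
\subsection{General constraints}
\begin{theorem}\label{thm:law}
For every single law, $\Rounds(\{P\})=\Theta\big(\tau+(1+\Gamma)K\big)$.
\end{theorem}

\begin{theorem}\label{thm:family}
There are universal constants $c,C>0$ such that every constraint satisfies
\[
c\big(\tau+(1+\Gamma)K\big)\le\Rounds(\cP)\le C\big(\tau+(1+\Gamma)K\log2N\big).
\]
For infinitely many $N$ there is a constraint with $\Gamma=O(1)$ and $\Rounds(\cP)=\Omega(K\log N)$ for all sufficiently large $K$.
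\end{theorem}

\topic{Remark} The lower bound has two steps. First, by duality, a large $\Gamma$ yields a configuration whose mean tends to stay at distance $\alpha$ from the span of the observed vectors for $h$ rounds, with $h\alpha=\Omega(\Gamma)$. Second, order $\alpha K$ copies of this configuration fit into one objective, and must be resolved one after another.

\subsection{Coordinated rounds beat independent rounds}
One might hope to handle a family $\cP$ by sampling i.i.d.\ from the best mixture of its laws. This can fail badly. Let $q$ be a prime, and consider the bipartite incidence graph of points and hyperplanes in the four-dimensional projective space over $\mathbb F_q$. The components are its $N=\Theta(q^7)$ edges. Under the constraint $\cP_q$, the server picks a vertex in each round. With probability $1/q$ all components participate, and otherwise the edges at that vertex do.

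\begin{theorem}\label{thm:sep}
Let $q$ be a sufficiently large prime and let $K\ge N$. Then $\Rounds(\cP_q)=O(K\log N)$. However, any algorithm that draws its vertices i.i.d.\ from a prescribed distribution needs $\Omega(N^{1/14}K)$ rounds. Any algorithm that draws them independently from prescribed distributions $\nu_1,\nu_2,\dots$ needs $\Omega(N^{1/14}K/\log K)$ rounds.
\end{theorem}

\topic{Remark} The good strategy visits the vertices of a random complete bipartite subgraph. The resulting cohorts overlap, and the overlaps let the server cancel the leading sampling error. The variance after $h\le q$ rounds is then $O(1/h^2)$. Independently chosen cohorts overlap too rarely for this.

\subsection{Closed formulas}
\begin{corollary}\label{cor:indep}
If the components participate independently with probabilities $0<p_1\le\dots\le p_N$, the round complexity is
$\Theta\big(\tau+\big(1+\max_k\frac{\sqrt k}{Np_k}\big)K\big)$.
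\end{corollary}
For example, $p_k=\sqrt k/N$ preserves the rate of gradient descent, although the rarest client appears only once in $N$ rounds on average.

\begin{corollary}\label{cor:nested}
Let $N=nm$, where each of $n$ clients holds $m$ components. Suppose that in each round the server may choose any $s$ clients and any $b$ components of each. The round complexity is
\[
\Theta\bigg(\frac{nm}{sb}+\Big(1+\frac{\sqrt n}{s}+\frac{\sqrt{nm}}{sb}\Big)K\bigg).
\]
\end{corollary}

\topic{Remark} For $s=\sqrt n$ and $b=\sqrt m$, this confirms that the $O(K)$ rounds claimed for D-ZeroSARAH are achievable after initialization. However, Theorem~2 of \citet{zerosarah} cannot hold for all its parameters. With $m=n$, exact initialization, $s=1$, $b=m$ and $\lambda_k=1/(2n)$, it would give $O(n+K)$ rounds, whereas $\Omega(\sqrt nK)$ are necessary. Its variance lemma treats the $sb$ samples as uncorrelated, which fails for samples from one client.

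\section{Conclusion}
The participation number $\Gamma$ determines the round complexity of every sampling law up to constants, and of every constraint up to a logarithm that is sometimes needed. An optimal server may have to correlate its choices over time.

Our results concern rounds, in high dimension, for a known constraint and without sequential local steps. For a general constraint we do not give an efficient way to compute the estimators, although they are explicit in Corollaries~\ref{cor:indep} and~\ref{cor:nested}. We also leave open which families pay the logarithm in Theorem~\ref{thm:family}.

\appendix
\section{Missing Proofs for \alg}
\subsection{Proof of Theorem~\ref{thm:upper}}
We start from a standard descent inequality.

\begin{lemma}[\citealp{page}]\label{lem:descent}
If $\nabla f$ is $L$-Lipschitz and $x^+=x-\eta v$ with $\eta>0$, then
\[
f(x^+)\le f(x)-\frac\eta2\ns{\nabla f(x)}-\Big(\frac1{2\eta}-\frac L2\Big)\ns{x^+-x}+\frac\eta2\ns{v-\nabla f(x)}.
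\]
\end{lemma}

The next lemma says that a path cannot be hard to forecast at many scales at once. The underlying principle is familiar from the geometry of rectifiable curves \citep{jones}.

\begin{lemma}\label{lem:forecast}
For any points $x^0,\dots,x^T$, put $\cE=\sum_{t<T}\ns{x^{t+1}-x^t}$. Then
\[
\sum_{j=0}^{J}4^{-j}\sum_{t=0}^{T-1}\ns{x^t-y_j^t}\le121\,\cE .
\]
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:forecast}}
Extend the sequence by constants on both sides. Let $D(H)=H^{-2}\sum_{t\in\mathbb Z}\ns{x^t-x^{t-H}}$, so that $D(1)=\cE$. The parallelogram law for $x^t-x^{t-H}$ and $x^{t-H}-x^{t-2H}$ gives
\[
\sum_{t\in\mathbb Z}\ns{x^t-2x^{t-H}+x^{t-2H}}=4H^2\big(D(H)-D(2H)\big).
\]
In particular $D(2H)\le D(H)$. Let $\tilde y_j^t$ be \eqref{eq:forecast} with $\theta$ replaced by $t$. Taking $H=4\cdot2^j$ and telescoping,
\[
\sum_{j\ge0}4^{-j}\sum_t\ns{x^t-\tilde y_j^t}\le64D(4)\le64\,\cE .
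\]
Since $0\le t-\theta\le\ell_j-1\le2^j/R$, the triangle inequality in $\ell_2$ gives $\sum_t\ns{y_j^t-\tilde y_j^t}\le9\cdot4^j\cE/R^2$. For $j=J$ and $t<T$, both forecasts equal $x^0$. Hence the weighted rounding errors sum to at most $9J\cE/R^2\le9\cE$. One more triangle inequality gives the constant $(8+3)^2$.
\end{proofof}

\begin{lemma}\label{lem:error}
Algorithm~\ref{alg} satisfies $\sum_{t<T}\E\ns{v^t-\nabla f(x^t)}\le2T\zeta^2+2\cdot44^2L^2\,\E\cE$.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:error}}
Fix $t<T$, put $k_j=\lfloor t/2^j\rfloor-3$, and let
\[
\xi_j^t=\sum_i\Big(w_i^{j,k_j}-\frac1N\Big)\big(\nabla f_i(y_j^t)-\nabla f_i(y_{j+1}^t)\big).
\]
Since $y_J^t=x^0$, telescoping gives
\begin{equation}\label{eq:split}
v^t-\nabla f(x^t)=\big(\bar v-\nabla f(x^0)\big)+\sum_{j<J}\xi_j^t+\big(\nabla f(y_0^t)-\nabla f(x^t)\big).
\end{equation}
If $k_j<0$, both forecasts equal $x^0$ and $\xi_j^t=0$. Otherwise let $\cF_j$ be the history before iteration $k_j2^j$. Both forecasts are $\cF_j$-measurable, and $w^{j,k_j}$ is independent of $\cF_j$. Therefore
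\[
\E[\xi_j^t\mid\cF_j]=0,\qquad\E\big[\ns{\xi_j^t}\mid\cF_j\big]\le4^{-j}L^2\ns{y_j^t-y_{j+1}^t}.
\]
By induction on $t$, this also shows that all second moments are finite.

The estimator $w^{j,k_j}$ runs during iterations in the open interval $(t-4\cdot2^j,\,t-2\cdot2^j)$. These intervals are disjoint, with higher levels coming first. So $\xi_{j'}^t$ is $\cF_j$-measurable for $j'>j$, and the $\xi_j^t$ are orthogonal in $L^2$. This holds even when the levels share their rounds. Use $\n{y_j^t-y_{j+1}^t}\le\n{x^t-y_j^t}+\n{x^t-y_{j+1}^t}$ and Lemma~\ref{lem:forecast} to get
\[
\sum_{t<T}\E\Big\|\sum_{j<J}\xi_j^t\Big\|^2\le(11+22)^2L^2\,\E\cE .
\]
By the $j=0$ term of Lemma~\ref{lem:forecast}, the last term of \eqref{eq:split} has total second moment at most $11^2L^2\E\cE$. So the square root of the sum in the lemma is at most $\zeta\sqrt T+44L\sqrt{\E\cE}$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:upper}}
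Sum Lemma~\ref{lem:descent} over $t$ and apply Lemma~\ref{lem:error}:
\[
\frac\eta2\sum_{t<T}\E\ns{\nabla f(x^t)}\le f(x^0)-\E f(x^T)+\eta T\zeta^2-\Big(\frac1{2\eta}-\frac L2-44^2\eta L^2\Big)\E\cE .
\]
For $\eta=1/(64L)$ the bracket equals $1.25L>0$. Drop that term and divide by $\eta T/2$.
\end{proofof}

\subsection{Proofs of Corollaries~\ref{cor:upper} and~\ref{cor:zero}}
\begin{proofof}{Corollary~\ref{cor:upper}}
For a single law, query $x^0$ until every component has appeared, so that $\zeta=0$. Then run $T=\lceil128K\rceil$ iterations of $\sigma$ rounds each.

For a family, run $\lceil64K/N^2\rceil$ epochs of $T=\min\{\lceil128K\rceil,2N^2\}$ iterations. Start each epoch at the last iterate of the previous one, and collect its exact gradient in at most $2\tau$ expected rounds. The total number of iterations is at least $128K$ and is $O(K)$. The bounds of Theorem~\ref{thm:upper} telescope over epochs, so a random iterate is an $\epsilon$-approximate solution. Each iteration costs $\sigma J=O(\sigma\log2N)$ rounds. The exact gradients cost $O(\tau+\tau K/N^2)$ in total, and $\tau=O(\sigma N^2)$ by Lemma~\ref{lem:dual} below.
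\end{proofof}

\begin{proofof}{Corollary~\ref{cor:zero}}
We may assume $G>0$. Compute $\bar v$ at $x^0$ with an unbiased estimator that uses $h=\lceil2\sigma G/\epsilon\rceil$ rounds and has variance at most $\sigma^2/h^2$. Then $\zeta\le\epsilon/2$, and $T=\lceil256K\rceil$ suffices.
\end{proofof}

\section{Missing Proofs for the General Lower Bounds}
\subsection{A dual description of $\Gamma$}
For a configuration $g$ and a set $U\subseteq[N]$, let
\[
d_g(U):=\mathrm{dist}\big(\bar g,\ \mathrm{span}\{g_i:i\in U\}\big).
\]
This is at most $\n{\bar g}\le1$, is nonincreasing in $U$, and vanishes at $U=[N]$. For $\alpha>0$ and an integer $h\ge1$, call $(g,\alpha,h)$ an \emph{obstacle} if $\Pr(d_g(U_{h-1})\ge\alpha)\ge\frac12$ under every strategy. Let $\Lambda$ be the supremum of $h\alpha$ over obstacles. Taking $h=1$ and identical unit vectors shows $\Lambda\ge1$. Every obstacle has $h\le2\tau$, so $\Lambda$ is finite.

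\begin{lemma}\label{lem:dual}
We have $\Gamma\le150\Lambda$, $\Lambda\le\max\{1,3\Gamma\}$ and $\tau\le4N^2\Lambda$.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:dual}}
An obstacle with $h\ge2$ forces $\alpha^2/2\le V(h-1)\le\Gamma^2/(h-1)^2$. This gives the second inequality. We prove the others in four steps.

\emph{Step 1: biased estimates.} Fix $g$ and an integer $r\ge0$. No triple $(g,\alpha,r+1)$ with $\alpha>\Lambda/(r+1)$ is an obstacle, and $d_g$ takes finitely many values. So some strategy achieves $d_g(U_r)\le\Lambda/(r+1)$ with probability at least $\frac12$.

Apply this independently to consecutive blocks of lengths $\lfloor\frac{r+1}{k(k+1)}\rfloor$, $k=1,2,\dots$. These lengths sum to at most $r$. If block $k$ succeeds, then $d_g(U_r)\le\Lambda k(k+1)/(r+1)$. The first successful index is dominated by a geometric variable, and $\sum_k2^{-k}k^2(k+1)^2=208$. The combined strategy therefore satisfies
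\begin{equation}\label{eq:biased}
\n{d_g(U_r)}_{L^2}\le15\Lambda/(r+1).
\end{equation}

\emph{Step 2: sets that are hard to hit are small.} For $A\ne\emptyset$ and $r\ge1$, let $\pi=\pi_r(A)>0$ be the largest probability, over strategies, that $U_r$ meets $A$. Suppose $\pi\le\frac14$, and let $k=\lfloor1/(2\pi)\rfloor\ge1/(4\pi)$. By a union bound, every strategy misses $A$ for $kr$ rounds with probability at least $\frac12$. So the scalars $g_i=\one_{i\in A}$ give an obstacle $(g,|A|/N,kr+1)$, and
\begin{equation}\label{eq:hit}
|A|/N\le4\Lambda\,\pi_r(A)/r\qquad\text{whenever }\pi_r(A)\le\tfrac14 .
\end{equation}
In particular $\pi_1(\{i\})\ge1/(4N\Lambda)$ for every $i$. Collecting the components one at a time gives $\tau\le4N^2\Lambda$.

\emph{Step 3: removing the bias.} Fix $g$ and $h\ge1$, and put $\delta=\Lambda/h$. We claim that for every nonzero $\mu\in\R^N$, with mean $\bar\mu$, some $h$-round estimator satisfies
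\begin{equation}\label{eq:claim}
\Big\|\sum_iw_ig_i-\bar g\Big\|_{L^2}\le150\delta\qquad\text{and}\qquad\E\inner w\mu>\bar\mu .
\end{equation}
Let $r=\lceil h/2\rceil$. Scale $\mu$ so that the maximum over strategies of $\E\max_{i\in U_r}\mu_i^2$ equals $1$, where an empty maximum is $0$. Let $A_\lambda=\{i:|\mu_i|>\lambda\}$. Markov's inequality gives $\pi_r(A_\lambda)\le\lambda^{-2}$, so \eqref{eq:hit} gives $|A_\lambda|/N\le8\delta/\lambda^2$ for $\lambda\ge2$. For $A=A_2$ it follows that
\[
\frac{|A|}N\le2\delta,\qquad\frac1N\sum_{i\in A}|\mu_i|\le4\delta+\int_2^\infty\frac{8\delta}{\lambda^2}\,d\lambda=8\delta .
\]
In the first $\lfloor h/2\rfloor$ rounds, apply \eqref{eq:biased} to the configuration $\one_{i\notin A}\,(g_i,\mu_i)/\sqrt5$. Let $w'$ be weights that attain the distance and vanish on $A$. Since $30\sqrt5<68$,
\[
\Big\|\sum_iw'_ig_i-\bar g\Big\|_{L^2}\le70\delta,\qquad\E\inner{w'}\mu\ge\bar\mu-76\delta .
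\]
In the remaining $r$ rounds, follow the strategy that attains the normalization of $\mu$. Let $i^*$ maximize $|\mu_i|$ among the components seen in these rounds, if there are any, and add $80\delta\mu_{i^*}$ to its weight. This raises $\E\inner w\mu$ by $80\delta$ and the $L^2$ error by at most $80\delta$. So \eqref{eq:claim} holds.

Now consider the vectors $\E w-\one/N$, over square-integrable estimators that satisfy the first inequality of \eqref{eq:claim}. They form a convex set, because estimators can be mixed. If this set missed $0$, some $\mu\ne0$ would have nonpositive inner product with all its elements, contradicting \eqref{eq:claim}. So for each $g$, some \emph{unbiased} estimator has $L^2$ error at most $150\delta$ on $g$.

\emph{Step 4: one estimator for all $g$.} The mean squared error of an unbiased estimator is $\mathrm{tr}(C\Sigma)$, where $C$ is the covariance of $w$ and $\Sigma$ is the Gram matrix of $g$. The attainable $C$ form a convex set. The Gram matrices form the compact convex set $\{\Sigma\succeq0:\Sigma_{ii}\le1\}$. For a bilinear function on two convex sets, one of them compact, infimum and supremum can be exchanged \citep{sion}. Hence $V(h)\le(150\Lambda/h)^2$.
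\end{proofof}

\subsection{From configurations to hard objectives}
A \emph{course} of accuracy $\alpha>0$ and length $B$ is a sequence of configurations $g^1,\dots,g^B$ with $\n{\bar g^k}\ge\alpha$. The sets $S_1,S_2,\dots$ divide time into its \emph{stages}. Stage $1$ begins in round $1$, and each later stage begins in the round after the previous one ends. Stage $k$ ends in the first round at which the set $U$ of components seen during this stage satisfies $d_{g^k}(U)<\alpha$. The course is \emph{finished} when stage $B$ ends.

\begin{lemma}\label{lem:course}
There is a universal $c_0\in(0,1)$ with the following property. Take $M\ge1$ courses, each with its own accuracy $\alpha$ and with length $1\le B\le c_0\alpha K$, and let $T>0$. Suppose that under every strategy, with probability at least $\frac34$, at least $M/2$ courses are unfinished after $\lfloor T\rfloor$ rounds. Then $\Rounds(\cP)\ge T/8$. For algorithms that follow a prescribed strategy, the hypothesis is needed only for that strategy.
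\end{lemma}

Randomly rotated chains go back to \citet{carmon} and \citet{arjevani}. \citet{peng} hide each link of a chain in the mean of long vectors, using a smooth gate and a bounded radial map. We follow that design, but replace their random sign tables by an arbitrary configuration.

\begin{proofof}{Lemma~\ref{lem:course}}
\emph{Step 1: stretching.} Let $g$ be a configuration with $\n{\bar g}\ge\alpha$. We may assume that it lies in $\R^N$. Put $e=\bar g/\n{\bar g}$ and
\[
a_i=\frac{\inner{g_i}e}{\n{\bar g}}\,e+\frac2\alpha\big(g_i-\inner{g_i}e\,e\big).
\]
Then $\bar a=e$ and $\n{a_i}\le2/\alpha$. Suppose $d_g(U)\ge\alpha$. If $z=\sum_{i\in U}w_ia_i$ has $\inner ze=1$, then $z-e=\frac2\alpha(\sum_{i\in U}w_ig_i-\bar g)$, so $\n z\ge\n{z-e}\ge2$. Hence the projection of $e$ onto the span of these $a_i$ has norm at most $\frac12$, that is,
\begin{equation}\label{eq:angle}
d_g(U)\ge\alpha\quad\Longrightarrow\quad\mathrm{dist}\big(e,\ \mathrm{span}\{a_i:i\in U\}\big)\ge\sqrt3/2 .
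\end{equation}

\emph{Step 2: the objective for one course.} Draw independent uniformly random linear isometries $Q_k:\R^N\to\R^{d'}$, $k\in[B]$. Let $e_k$ and $a_{k,i}$ be the images under $Q_k$ of the vectors that Step 1 builds from $g^k$.

Fix a smooth nonincreasing $\psi:\R\to[0,1]$ that equals $1$ up to $\frac14$ and $0$ from $\frac12$ on. Fix a smooth $r$ with $r(t)=t$ for $t\le2$, $0\le r'\le1$, and $r'(t)=0$ for $t\ge3$. The map $\rho(u)=r(\n u)\,u/\n u$ is the identity on the ball of radius $2$, and satisfies $\n\rho\le3$ and $\n{D\rho}\le1$. For $u=(u_1,\dots,u_B)\in(\R^{d'})^B$, put $\psi_0=1$, $\psi_k=\psi(\n{u_k-e_k})$, and
\[
F_i(u)=\sum_{k=1}^B\Big[\frac12\ns{u_k}-\psi_{k-1}\cdot\big(3+\inner{a_{k,i}}{\rho(u_k)}\big)\Big].
\]
The average $F$ has the same form, with $e_k$ in place of $a_{k,i}$. We need three properties.

(i) Each $\nabla F_i$ is $(C_0/\alpha)$-Lipschitz, for a universal $C_0\ge1$. Indeed, $\psi_k$, $\rho$ and their first two derivatives have dimension-free bounds. So the Hessian is block tridiagonal, with blocks of norm $O(1/\alpha)$.

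(ii) $F(0)-\inf F\le6B$, since $3+\inner{e_k}{\rho(u_k)}\in[0,6]$.

(iii) If $\n{u_B-e_B}>\frac14$, then $\n{\nabla F(u)}\ge\frac14$. To see this, let $k$ be the first index with $\n{u_k-e_k}>\frac14$. Then $\psi_{k-1}=1$, so
\[
\nabla_{u_k}F=u_k-D\rho(u_k)e_k+\kappa\,(u_k-e_k)
\]
for some $\kappa\ge0$ that vanishes when $\n{u_k-e_k}>\frac12$. If $\n{u_k}\le2$, this equals $(1+\kappa)(u_k-e_k)$. Otherwise $\kappa=0$ and its norm is at least $2-1$.

\emph{Step 3: scaling.} Put $\epsilon'=\epsilon\sqrt{8/M}$ and $\lambda=4C_0\epsilon'/(L\alpha)$. The functions $(L\alpha\lambda^2/C_0)\,F_i(x/\lambda)$ have $L$-Lipschitz gradients, and the bound in (iii) becomes $\epsilon'$. The gap is at most $768C_0B\epsilon^2/(ML\alpha)$, which is at most $\Delta/M$ if $c_0=1/(768C_0)$. Let $f_i$ be the sum of these functions over the courses, on disjoint variables and with independent isometries. Assumption~\ref{asp} holds with $x^0=0$.

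\emph{Step 4: the algorithm cannot skip a stage.} Consider an \emph{ideal run} of $\lfloor T\rfloor$ rounds. While a course is in stage $k$, its part of each answer is computed with $\psi_l$ replaced by $0$ for all $l\ge k$. Once the queries of round $t$ are fixed, we disclose $a_{k,i}$ for $i\in S_t$. When stage $k$ ends, we disclose all of $Q_k$. Finished courses are answered truthfully. All answers are then functions of the queries and the disclosed data. We treat the output as one more query. If the algorithm stops early, we keep drawing sets by any allowed rule.

Call a query \emph{bad} if some course is in stage $k$ and the rescaled query has $\n{u_l-e_l}\le\frac12$ for some $l\ge k$. Near a query that is not bad, the discarded $\psi_l$ vanish. So the ideal and real runs coincide until the first bad query.

Each disclosure evaluates an isometry at vectors determined by the earlier history and fresh randomness. By induction, given the history of the ideal run, the isometries are independent and uniform subject to their disclosed values. When a query is made in stage $k$, the components seen in earlier rounds of this stage satisfy $d_{g^k}(U)\ge\alpha$. Fix $l\ge k$, and let $H$ be the orthogonal complement of the disclosed vectors of block $l$. By \eqref{eq:angle}, the projection of $e_l$ onto $H$ is uniform on a sphere of radius at least $\sqrt3/2$, and $\dim H\ge d'-N$.

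The event $\n{u_l-e_l}\le\frac12$ forces the squared cosine between the projections of $u_l$ and $e_l$ onto $H$ to be at least $\frac23$. This squared cosine has mean $1/\dim H$, so the event has probability at most $3/(2(d'-N))$. The numbers of queries and blocks are bounded independently of $d'$. For large $d'$, a bad query therefore occurs with probability at most $\frac18$.

\emph{Step 5: conclusion.} Suppose that an algorithm uses at most $T/8$ expected rounds on every instance. It then stops within $T$ rounds with probability at least $\frac78$. The ideal run follows a strategy, with the isometries as part of its private randomness. So with probability at least $\frac34-\frac18-\frac18=\frac12$, the algorithm stops with no bad query and with at least $M/2$ courses unfinished. By (iii), its output then has $\ns{\nabla f}\ge\frac M2\epsilon'^2=4\epsilon^2$. Thus $\E\ns{\nabla f(\widehat x)}\ge2\epsilon^2$ on some instance.
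\end{proofof}

\begin{lemma}\label{lem:cover}
$\Rounds(\cP)\ge\tau/8$.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:cover}}
Let $d=1$, $x^0=0$ and $f_i(x)=\frac L2x^2-\beta_ix$, with $\beta_i=\vartheta\sqrt{2L\Delta}+s(Z_i-\bar Z)$. Here $\vartheta$ is a uniform sign and the $Z_i$ are independent standard Gaussians with average $\bar Z$. The gap is $\Delta$, and $|f'(x)|^2\ge2L\Delta$ whenever $\vartheta x\le0$.

A strategy that covers $[N]$ within $t$ rounds with probability $p$ can be repeated, so $p\le t/\tau$. Take $t=\tau/2$. An algorithm with at most $\tau/8$ expected rounds then stops without covering $[N]$ with probability at least $\frac34-\frac12=\frac14$.

Given $\beta$, the probability of stopping after seeing exactly $U$, with an output of a given sign, depends only on $(\beta_i)_{i\in U}$. For $U\ne[N]$ the Gaussian vector $(Z_i-\bar Z)_{i\in U}$ is nondegenerate. So the total variation distance between the laws of $(\beta_i)_{i\in U}$ for $\vartheta=\pm1$ tends to $0$ as $s\to\infty$. Summing over the finitely many $U$ gives $\Pr(\vartheta\widehat x\le0)\ge\frac18-o(1)$. Hence $\E|f'(\widehat x)|^2\ge L\Delta/4-o(1)>\epsilon^2$, because $K\ge5$.
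\end{proofof}

\subsection{Proofs of Theorems~\ref{thm:law} and~\ref{thm:family}}
\begin{proofof}{the bounds in Theorems~\ref{thm:law} and~\ref{thm:family}}
The upper bounds are Corollary~\ref{cor:upper}. By Lemmas~\ref{lem:dual} and~\ref{lem:cover}, it remains to show $\Rounds(\cP)=\Omega(h\alpha K)$ for every obstacle $(g,\alpha,h)$. Let $B=\lfloor c_0\alpha K\rfloor$. If $B<12$, then $h\alpha K\le24\tau/c_0$ and Lemma~\ref{lem:cover} suffices.

Otherwise take one course consisting of $B$ copies of $g$. Given the past, each stage lasts at least $h$ rounds with probability at least $\frac12$. The number of such stages dominates a $\mathrm{Binomial}(B,\frac12)$ variable. By Hoeffding's inequality, it exceeds $B/4$ with probability at least $1-e^{-B/8}>\frac34$. Apply Lemma~\ref{lem:course} with $T=Bh/4$.
\end{proofof}

We will use the following bound twice. Suppose the components participate independently with probabilities $p_i$. The Horvitz--Thompson weights $w_i=\one_{i\in U_h}/(N\Pr(i\in U_h))$ are then independent and unbiased, which gives
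\begin{equation}\label{eq:ht}
V(h)\le\frac1{N^2}\sum_{i=1}^N\frac1{e^{hp_i}-1}.
\end{equation}
Note also that $e^z-1\ge z^2$ for all $z\ge0$.

\begin{proofof}{the last claim of Theorem~\ref{thm:family}}
Take groups $G_1,\dots,G_M$ with $|G_j|=4^j$, so that $M=\Theta(\log N)$. Let $\cP=\{P^{(1)},\dots,P^{(M)}\}$. Under $P^{(m)}$ the components participate independently, and those in $G_j$ do so with probability $2^{j-|j-m|/2}/N$.

Given $h$, let $m$ be the least index with $h2^m\ge N$, or $m=M$ if there is none. Put $z=h2^m/N$. Using $P^{(m)}$ in every round, \eqref{eq:ht} gives
\[
h^2V(h)\le\sum_{l=1-m}^{M-m}\frac{z^24^l}{\exp(z2^{l-|l|/2})-1}.
\]
The term $l=0$ is at most $1$. Terms with $l<0$ occur only if $z<2$, and are at most $2\cdot2^{l/2}$. Terms with $l>0$ occur only if $z\ge1$, and are at most $720\cdot2^{-l}$ because $e^x-1\ge x^6/720$. So $\Gamma=O(1)$.

Now let $K\ge N/c_0$. Course $j$ repeats the configuration $g_i=\one_{i\in G_j}\be_i$, with accuracy $\alpha_j=2^j/(\sqrt2N)$ and length $B_j=\lfloor c_0\alpha_jK\rfloor\ge c_0\alpha_jK/2$. Each of its stages must see more than half of $G_j$. Let $Y_j=\sum_{t\le T}|S_t\cap G_j|$. Finishing course $j$ by round $T$ requires $Y_j\ge B_j4^j/2$, and hence $NY_j/8^j\ge c_0K/6$. Under any strategy,
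\[
\E\sum_j\frac{NY_j}{8^j}\le T\max_m\sum_j2^{-|j-m|/2}\le6T .
\]
For $T=c_0KM/288$, the expected number of finished courses is thus at most $M/8$. Markov's inequality and Lemma~\ref{lem:course} give $\Rounds(\cP)=\Omega(KM)$.
\end{proofof}

\section{Missing Proofs for the Examples}
\subsection{Proof of Theorem~\ref{thm:sep}}
Each side of the graph has $n=q^4+q^3+q^2+q+1$ vertices, all of degree $D=q^3+q^2+q+1$. Two vertices on the same side have $\lambda=q^2+q+1$ common neighbors. So $N=nD$, and the incidence matrix $A$ satisfies
\begin{equation}\label{eq:design}
AA^\top=A^\top A=q^3I+\lambda\one\one^\top .
\end{equation}

\begin{lemma}\label{lem:biclique}
Under $\cP_q$, for each $1\le k\le q$, some $2k$-round estimator has $L^2$ error at most $3/k$ on every configuration.
\end{lemma}
\begin{proofof}{Lemma~\ref{lem:biclique}}
Choose a uniformly random pair consisting of a line and a plane that contains it. Choose $k$ distinct random points $u_1,\dots,u_k$ among the $q+1$ points of the line. Choose $k$ distinct random hyperplanes $v_1,\dots,v_k$ among the $q+1$ that contain the plane. Visit these $2k$ vertices. Every $(u_s,v_t)$ is an edge, so we can return
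\[
\frac1{kD}\sum_s\sum_{v\sim u_s}g_{u_sv}+\frac1{kD}\sum_t\sum_{u\sim v_t}g_{uv_t}-\frac1{k^2}\sum_{s,t}g_{u_sv_t}.
\]
Two points determine a line, and two hyperplanes meet in a plane. So for $s\ne s'$ and $t\ne t'$, the tuple $(u_s,v_t,u_{s'},v_{t'})$ is uniform among the $N(D-1)(\lambda-1)$ ordered four-cycles. By regularity, sampled vertices, edges and two-edge paths are uniform as well.

Write $|\cdot|$ for the root mean square of a function on the edges. Decompose
\[
g_{uv}=\bar g+a_u+b_v+r_{uv},
\]
where $a$ and $b$ have mean zero and $r$ is orthogonal to all functions of one endpoint. Then $r$ sums to zero at every vertex, and $|a+b|^2+|r|^2\le1$. By \eqref{eq:design}, averaging over neighbors contracts mean-zero functions by the factor $q^{3/2}/D\le q^{-3/2}\le\frac12$. Hence $|a+b|^2\ge\frac12(|a|^2+|b|^2)$, and so $|a|+|b|\le2$.

The estimator is exact on constants. On $a$ its first and third terms cancel, and the second has $L^2$ norm at most $q^{-3/2}|a|$. The case of $b$ is symmetric. On $r$ only the third term remains, and we expand its second moment over pairs of sampled edges.

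Equal edges contribute at most $1/k^2$. Two distinct edges with a common vertex have expected inner product $-|r|^2/(D-1)\le0$. For disjoint edges we work one coordinate at a time, and view $r$ as a matrix that vanishes off the edges. Since $r\one=0$, \eqref{eq:design} gives
\[
\sum_{u,v,u',v'}r_{uv}A_{u'v}\,r_{u'v'}A_{uv'}=\mathrm{tr}\big((rA^\top)^2\big)\le\n{rA^\top}_F^2=q^3\n r_F^2 .
\]
The terms with $u=u'$ sum to zero, and so do those with $v=v'$. The terms with both equalities sum to $\n r_F^2$. So the sum over four-cycles is at most $(q^3+1)\n r_F^2$, and the expected inner product of disjoint edges is at most $\frac{q^3+1}{(D-1)(\lambda-1)}\le q^{-2}$. The total error is at most $\sqrt{k^{-2}+q^{-2}}+2q^{-3/2}\le3/k$.
\end{proofof}

\begin{lemma}\label{lem:window}
Suppose that the vertices of $\lfloor q/4\rfloor$ consecutive rounds are drawn independently from given distributions, and let $U$ be the set of edges seen. Some configuration satisfies $\Pr\big(d_g(U)\ge1/(17\sqrt q)\big)\ge\frac12$.
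\end{lemma}
\begin{proofof}{Lemma~\ref{lem:window}}
Let $\nu(v)$ be the expected number of visits to $v$, and let $X=\{v:\nu(v)>2q/n\}$. Then $|X|\le n/8$. Take orthonormal vectors indexed by $0$, the vertices and the edges. Put $g_{uv}=\frac12(\be_0+\be_u+\be_v+\be_{uv})$ if $u,v\notin X$, and $g_{uv}=0$ otherwise.

Let $W$ be the set of visited vertices outside $X$. By independence, $\Pr(u,v\in W)\le\nu(u)\nu(v)$. So $W$ spans at most $N(2q/n)^2\le4q$ edges in expectation, and more than $16q$ edges with probability at most $\frac14$. A round of full participation occurs with probability at most $\frac14$. Suppose that neither event occurs, and let
\[
z=\be_0-\sum_{v\in W}\be_v+\sum_{\text{edges }uv\subseteq W}\be_{uv}.
\]
Then $\inner z{g_{uv}}$ equals $\frac12$ if $u,v\notin W\cup X$, and equals $0$ otherwise. Thus $z$ is orthogonal to every observed vector. Moreover $\inner z{\bar g}\ge\frac12(1-|W\cup X|/n)\ge\frac14$ and $\ns z\le17q$. So $d_g(U)\ge1/(4\sqrt{17q})\ge1/(17\sqrt q)$.
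\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sep}}
\emph{Coordinated rounds.} Let $(g,\alpha,h)$ be an obstacle for $\cP_q$. Full participation occurs within $q$ rounds with probability above $\frac12$, so $h\le q$. If $h\ge3$, apply Lemma~\ref{lem:biclique} with $k=\lfloor(h-1)/2\rfloor\ge h/4$. It gives $\alpha^2/2\le9/k^2$. Hence $\Lambda\le17$, and $\Gamma=O(1)$ by Lemma~\ref{lem:dual}. Since $\tau\le q$, Corollary~\ref{cor:upper} gives $O(K\log N)$ rounds.

\emph{I.i.d.\ rounds.} Here participation follows a single law. By Lemma~\ref{lem:window}, this law has an obstacle with $h=\lfloor q/4\rfloor+1$ and $\alpha=1/(17\sqrt q)$. The lower bound of Theorem~\ref{thm:law} gives $\Omega(\sqrt qK)$ rounds, and $\sqrt q=\Theta(N^{1/14})$.

\emph{Independent rounds.} Keep this $\alpha$, and let $m=\lceil\log_24K\rceil$ and $I=\lfloor c_0\alpha K/m\rfloor$. For large $q$ and $K\ge N$ we have $I\ge1$. Cut time into windows of $\lfloor q/4\rfloor$ rounds, and let $g^{(k)}$ be the configuration of Lemma~\ref{lem:window} for window $k$. Form a course from $m$ copies of $g^{(1)}$, then $m$ copies of $g^{(2)}$, and so on up to $g^{(I)}$.

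Let $E_k$ be the event that window $k$ contains $m$ disjoint intervals, each of which sees a set $U$ with $d_{g^{(k)}}(U)<\alpha$. Find such intervals greedily. By independence and monotonicity, each further interval exists with conditional probability at most $\frac12$. So $\Pr(E_k)\le2^{-m}$, and with probability at least $1-I2^{-m}\ge\frac34$ no $E_k$ occurs. In that case, by induction on $k$, the copies of $g^{(k)}$ are not all completed by the end of window $k$. Lemma~\ref{lem:course} with $T=I\lfloor q/4\rfloor$ gives $\Omega(\sqrt qK/\log K)$ rounds.
\end{proofof}

\subsection{Proofs of Corollaries~\ref{cor:indep} and~\ref{cor:nested}}
\begin{proofof}{Corollary~\ref{cor:indep}}
Let $\gamma=\max_k\sqrt k/(Np_k)$. Then $p_k\ge\sqrt k/(N\gamma)$, and \eqref{eq:ht} gives
\[
V(h)\le\frac1{N^2}\int_0^\infty\frac{dk}{e^{h\sqrt k/(N\gamma)}-1}=\frac{\pi^2\gamma^2}{3h^2}.
\]
So $\Gamma\le2\gamma$. Conversely, take $g_i=\be_i$, a maximizing index $k$, and $h=\lfloor1/(4p_k)\rfloor+1$. In $h-1$ rounds, at most $k/4$ of the first $k$ components appear in expectation. With probability at least $\frac12$, at least half of them are unseen, and then $d_g\ge\sqrt{k/2}/N$. Thus $\Lambda\ge\gamma/6$. Apply Lemma~\ref{lem:dual} and Theorem~\ref{thm:law}.
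\end{proofof}

\begin{proofof}{Corollary~\ref{cor:nested}}
Index the components by pairs $(i,j)\in[n]\times[m]$. Clearly $\frac{nm}{sb}\le\tau\le\lceil\frac ns\rceil\lceil\frac mb\rceil\le\frac{4nm}{sb}$.

\emph{Lower bound.} After $\lfloor n/(2s)\rfloor$ rounds, at least half of the clients are unseen. So $g_{ij}=\be_i$ gives an obstacle with $\alpha=1/\sqrt{2n}$ and $h\ge n/(2s)$. Likewise, $g_{ij}=\be_{ij}$ gives one with $\alpha=1/\sqrt{2nm}$ and $h\ge nm/(2sb)$. Apply Lemma~\ref{lem:dual} and Theorem~\ref{thm:family}.

\emph{Upper bound.} Collect $\nabla f(x^0)$ by a deterministic sweep. Afterwards choose the clients and their samples uniformly and independently in each round. This is a single law, so by Theorem~\ref{thm:upper} it suffices to bound its $\Gamma$.

First consider $k$ independent uniform subsets of $[n]$, each of relative size $p$. The indicators of membership in their union are exchangeable and nonpositively correlated. Their covariance matrix thus has norm at most twice its diagonal entry. So the Horvitz--Thompson estimator has variance at most
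\begin{equation}\label{eq:uniform}
\frac2{n(e^{pk}-1)}\le\frac2{np^2k^2}.
\end{equation}
Now let $p=s/n$ and $\beta=b/m$. Let $k_i\sim\mathrm{Binomial}(h,p)$ count the rounds in which client $i$ appears, and let $\pi=\Pr(k_i\ge1)$. Give each observed pair $(i,j)$ the weight
\[
w_{ij}=\frac1{nm\,\pi\,\big(1-(1-\beta)^{k_i}\big)}.
\]
This estimator is unbiased. Condition on the client choices, and apply \eqref{eq:uniform} both across clients and within each client:
\[
V(h)\le\frac2{np^2h^2}+\frac2{nm\beta^2}\cdot\frac{\E[k_1^{-2}\one_{k_1\ge1}]}{\pi^2}.
\]
The last fraction is at most $16/(ph)^2$. For $ph<1$, it is at most $1/\pi\le2/(ph)$. For $ph\ge1$, use $\pi\ge1-1/e$, the bound $k^{-2}\le\frac6{(k+1)(k+2)}$, and $\E\frac1{(k_1+1)(k_1+2)}\le\frac1{(ph)^2}$. Therefore $\Gamma^2\le2n/s^2+32nm/(sb)^2$.
\end{proofof}

\end{document}
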